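\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\K}{{\sf K}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clD}{\mathcal{D}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\Umin}{\underline{U}}
\newcommand{\LS}{\lambda_{\rm LS}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE\bf Time-Uniform Spectral Gap of the Nonlinear Filter on Compact Matrix Lie Groups: Elliptic Signals and Injective Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

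\begin{document}
\maketitle

\begin{abstract}
The gain of the feedback particle filter (FPF) solves a Poisson equation whose analysis rests on a spectral gap for the posterior. This paper determines the size of that gap for a signal with nondegenerate process noise on a compact connected matrix Lie group. Let $\sigma_B$ and $\sigma_W$ be the process and observation noise levels, with $\eps=\sigma_B\sigma_W\le1$. Suppose that the observation function is an embedding and that the drift is small compared with $\sigma_B/\sigma_W$. For every prior, and at each time after a logarithmic transient, the spectral gap and the log-Sobolev constant are shown to be at least $u/\eps$ with probability at least $1-Cu^c$. The constants depend neither on time nor on the noise levels. No convexity is assumed, and the likelihood may have spurious local maxima. When $\eps$ and the relative size of the drift tend to zero, three further statements hold in probability: the posterior has exactly one local maximum, the gap is asymptotic to its Kalman value, and the exact FPF gain is asymptotic to the Kalman gain. Models with an unobservable symmetry group are also treated. The results cover attitude estimation on $SO(3)$ with any known angular velocity.
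\end{abstract}

\section{Introduction}

The feedback particle filter \cite{YMM} replaces importance weights by a control law of the form gain times error. Zhang, Taghvaei and Mehta \cite{ZTM} carried it over to matrix Lie groups and applied it to attitude estimation. Their analysis uses two hypotheses on the posterior. The gain is bounded by assuming a uniform spectral gap \cite[Assumption 2]{ZTM}. It is identified with the Kalman gain by assuming that the posterior is a concentrated Gaussian \cite[Sec.~V]{ZTM}. The posterior is produced by the data, so neither hypothesis can be read off from the model. The purpose here is to derive both, in a probabilistic form, from conditions on the model.

\subsection{Problem Statement}

Let $G$ be a compact connected matrix Lie group of dimension $d\ge1$, with Lie algebra $\mathcal G$. The signal and the observation are
\begin{subequations}\label{eq:model}
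\begin{align}
\ud X_t&=X_tV_0(X_t)\ud t+\sigma_B\,X_tV_\alpha(X_t)\circ\ud B_t^\alpha,\\
\ud Z_t&=h(X_t)\ud t+\sigma_W\ud W_t .
\end{align}
\end{subequations}
The maps $V_0,\dots,V_r:G\to\mathcal G$ and $h:G\to\R^m$ are smooth, and $\alpha$ is summed from $1$ to $r$. The standard Wiener processes $B$, $W$ and the initial state $X_0$ are independent.

Let $\pi_t$ be the nonlinear filter started from a probability measure $\pi_0$. If $\pi_0$ is the law of $X_0$, then $\pi_t$ is the conditional law of $X_t$ given the observations. We allow any $\pi_0$, including singular and incorrect ones. The $j$-th column of the FPF gain $\K$ holds the coordinates of $\grad(\phi_j)$, where
\begin{equation}\label{eq:poisson}
\pi_t\big(\langle\grad(\phi_j),\grad(\psi)\rangle\big)=\sigma_W^{-2}\,\pi_t\big((h_j-\pi_t(h_j))\psi\big),\qquad \pi_t(\phi_j)=0,
\end{equation}
for all smooth $\psi$. The conditioning of \eqref{eq:poisson} is governed by the spectral gap
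\begin{equation}\label{eq:gap}
\lambda(\pi):=\inf_{\phi}\ \frac{\pi(|\grad(\phi)|^2)}{\Var_\pi(\phi)} .
\end{equation}
The two natural parameters are
\[
\eps:=\sigma_B\sigma_W,\qquad \tau:=\sigma_W/\sigma_B .
\]
They are the orders of the steady-state variance and of the time constant of a Kalman filter.

Compactness gives $\lambda(\pi_t)>0$ \cite[Remark 3]{ZTM}. However, the density varies by a factor exponential in $1/\eps$, so that argument yields only a bound of order $e^{-C/\eps}$. The Gaussian picture predicts order $1/\eps$. The problem is to decide which is correct, uniformly in time.

\subsection{Literature Review}

The role of the spectral gap in the FPF was identified in \cite{LMMR}. The closest earlier result is \cite[Lemma 5.1]{PRS}. It gives a time-uniform Poincar\'e inequality in $\R^d$ under conditions that keep the posterior log-concave. Log-concavity is also used in the analysis of the kernel gain in \cite{PS}. The survey \cite[Remark 3.4]{TM} records the general question as open. On a compact group, convexity does not help in this way, because every positive log-concave density is constant.

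Filters with small noise have been studied for a long time. Gaussian and extended Kalman approximations are justified in \cite{Pic86,Pic91}. The logarithmic transformation of \cite{FM} leads to large deviation estimates \cite{JB}, and a quenched large deviation principle in dimension one appears in \cite{PZ}. Neither kind of result determines the gap. One spurious mode behind a barrier makes the gap exponentially small, however little mass it carries, so closeness to a Gaussian law is insufficient. Large deviation estimates leave an unknown factor $e^{o(1/\eps)}$.

The gap of a low-temperature Gibbs measure is studied in \cite{HKS,MS,LE,CS,Cap}. There the potential is given, and polynomial bounds require hypotheses on its landscape. Here the potential is the random solution of a partial differential equation, and its landscape has to be found.

Several standard ideas are borrowed. The maximum principle arguments are in the style of Li and Yau \cite{LY}. The auxiliary function in the main step is suggested by the time-scaling estimates of B\'enilan and Crandall \cite{BC}. The passage from a pointwise inequality to functional inequalities follows the Lyapunov method of \cite{BBCG,CGWW}.

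\subsection{Overview of the Paper}

Throughout, the process noise is nondegenerate, $\eps\le1$, and $\tau V_0$ is small. The results hold after a transient of order $\tau\log(e/\eps)$, unless stated otherwise.

\smallskip
\noindent{$\bullet$ \bf Shape of the posterior.} If $h$ is an embedding, the posterior density is, with high probability, strictly subharmonic outside a ball of radius $O(\sqrt\eps)$ about the true state. In particular, it has no local maximum there.

\smallskip
\noindent{$\bullet$ \bf Uniform spectral gap.} For such $h$, the gap and the log-Sobolev constant are at least of order $1/\eps$, and the gain is at most of order $1/\tau$. The tail bounds are uniform in the time, the prior and the noise levels. Without process noise, the same sensor can give an exponentially small gap.

\smallskip
\noindent{$\bullet$ \bf Unobservable symmetries.} Suppose that the model is invariant under a nontrivial subgroup $\Gamma$ and that $h$ embeds the quotient. If $\Gamma$ is connected, the gap is of order one after a further time $\sigma_B^{-2}$. If $\Gamma$ is disconnected and the prior is invariant, the gap is exponentially small.

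\smallskip
\noindent{$\bullet$ \bf The Kalman limit.} If $h$ is an embedding and $\eps$ and $\tau V_0$ tend to zero, the scaled gap and the scaled gain converge in probability to their Kalman values. For fixed $\sigma_B$ and times bounded away from zero, this extends to a generic sensor with at least $d+1$ outputs.

\smallskip
The paper concerns the exact posterior and its gain. It does not treat finitely many particles, degenerate noise, or states that are observable only through the drift. The tail bounds apply at each fixed time, and they do not imply a noise-uniform bound on the expectation of $\pi_t(|\K|^2)$.

\subsection{Organization of the Paper}

Sec.~\ref{sec:prelim} fixes the notation and the assumptions. The gap estimates are stated in Sec.~\ref{sec:gap} and specialized to attitude estimation in Sec.~\ref{sec:att}. The Kalman limit is the subject of Sec.~\ref{sec:conc}. Proofs are collected in the appendices.

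\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Geometry and Assumptions}

Fix an inner product on $\mathcal G$ with orthonormal basis $E_1,\dots,E_d$. As in \cite{ZTM}, a map $V:G\to\mathcal G$ is identified with the vector field $xV(x)$, and $\grad(\phi)$ has coordinates $E_n\cdot\phi$. Densities are taken with respect to the Haar probability measure. The symbol $\dist$ denotes the distance of a fixed bi-invariant metric.

\begin{assumption}\label{A1}
The matrix $D(x):=\sum_{\alpha=1}^rV_\alpha(x)V_\alpha(x)^T$, formed from the coordinate vectors of the $V_\alpha$, is positive definite for every $x$.
\end{assumption}

Thus $D^{-1}$ defines a Riemannian metric $g$. The symbols $\nabla$, $\nabla^2$, $\Delta$, $\Ric$, and dot products of tangent vectors, refer to $g$. By compactness, $|\nabla\phi|$ and $|\grad(\phi)|$ are comparable.

\begin{assumption}\label{A2}
There is a closed subgroup $\Gamma\subset G$ such that $V_0,\dots,V_r$ and $h$ are invariant under $x\mapsto\gamma x$ for $\gamma\in\Gamma$, and $h$ induces an embedding of $\Gamma\backslash G$ in $\R^m$.
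\end{assumption}

The main case is $\Gamma=\{I\}$, where the assumption says only that $h$ is an embedding. In general it gives
\begin{equation}\label{eq:bilip}
c\,\dist(x,\Gamma x')\le|h(x)-h(x')|\le C\dist(x,\Gamma x').
\end{equation}
Here and below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $G$ and its metrics, $\Gamma$, $V_0,\dots,V_r$ and $h$. They never depend on $t$, $\sigma_B$, $\sigma_W$, $\pi_0$ or the law of $X_0$.

\begin{assumption}\label{A3}
The noise levels are positive, $\eps\le1$, and $\theta:=\tau\|V_0\|_{C^3}\le\theta_0$.
\end{assumption}

The length of the transient is
\[
t_*:=\tau L,\qquad L:=\lceil C_0\log(e/\eps)\rceil .
\]
The constants $\theta_0\in(0,1]$ and $C_0\ge2$ are fixed in Appendix~\ref{app:shape}.

\subsection{Standard Facts}

The log-Sobolev constant $\LS(\pi)$ is the largest number for which $\LS\Ent_\pi(\phi^2)\le2\pi(|\grad(\phi)|^2)$ for all $\phi$. It satisfies $\LS\le\lambda$. Facts (F1) and (F2) are in \cite[Chs.~4--6]{BGL}.

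\begin{itemize}
\item[(F1)] Multiplying a density by a function whose logarithm has oscillation at most $a$ changes $\lambda$ and $\LS$ by a factor at most $e^a$. If $\Ent_\pi(\phi^2)\le a\,\pi(|\grad(\phi)|^2)+a'\pi(\phi^2)$ for all $\phi$, then $2/\LS\le a+(a'+2)/\lambda$.

\item[(F2)] If $\int_Gv^2=1$ and $\eps\le1$, then $\int v^2\log v^2\le\eps\int|\nabla v|^2+\frac d2\log(C/\eps)$.

\item[(F3)] Under Assumption~\ref{A1}, the filter has a smooth positive density $\rho_t$ for $t>0$. After multiplication by $\exp(-h\cdot Z_t/\sigma_W^2)$, the unnormalized density solves a linear parabolic equation whose coefficients are smooth in $x$ and continuous in $t$. This defines $\pi_t$ for every continuous observation path. The dependence on the path is continuous from the uniform to the weak topology \cite{Clark,BainCrisan}.

\item[(F4)] Let $\psi>0$ solve a uniformly parabolic linear equation with bounded coefficients in a cylinder. Its supremum on an interior subcylinder is at most a constant times its infimum on a strictly later one. The constant depends only on the cylinders, the ellipticity and the coefficient bounds \cite{Lieb}.
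\end{itemize}

We also use an elementary upper bound.
\begin{itemize}
\item[(F5)] Suppose $\kappa^{-1}\log\rho^{(\kappa)}\to v$ uniformly as $\kappa\to\infty$, up to additive constants, with $v$ continuous. Let a smooth $\phi$ vanish near a global maximizer of $v$ and equal $1$ near a point $x_1$. If $v\le v(x_1)-\delta$ on the support of $\nabla\phi$, then the gap of $\rho^{(\kappa)}$ is at most $e^{-(\delta-o(1))\kappa}$.
\end{itemize}
To see this, insert $\phi$ in \eqref{eq:gap} and use $\Var_\pi(\phi)\ge\pi(\phi=0)\,\pi(\phi=1)$.

\section{Spectral Gap on Matrix Lie Groups}\label{sec:gap}

\subsection{Shape of the Posterior}

Define the misfit relative to the true state,
\[
Q(x):=\tfrac12|h(x)-h(X_t)|^2 .
\]
The following pointwise estimates are the core of the paper. They are proved in Appendix~\ref{app:shape}.

\begin{proposition}\label{prop:shape}
Let Assumptions~\ref{A1}--\ref{A3} hold and let $t\ge t_*$. Suppose either that $\pi_0$ is $\Gamma$-invariant, which is automatic for $\Gamma=\{I\}$, or that $\Gamma$ is connected and $t\ge t_*+\sigma_B^{-2}$. Then there is a random variable $\Lambda\ge1$ with
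\begin{equation}\label{eq:tail}
\Prob(\Lambda>a)\le Ce^{-ca}\qquad(a>0)
\end{equation}
such that, everywhere on $G$,
\begin{equation}\label{eq:P0}
\eps\log(\max\rho_t/\rho_t)\le C(Q+\eps\Lambda).
\end{equation}
On the event $\{\eps\Lambda\le1\}$ one also has, everywhere on $G$,
\begin{align}
\eps^2|\nabla\log\rho_t|^2&\le C(Q+\eps\Lambda),\label{eq:P1}\\
\eps^2\,\Delta\rho_t/\rho_t&\ge Q-C\eps\Lambda .\label{eq:P2}
\end{align}
\end{proposition}

\begin{remark}
The following heuristic explains \eqref{eq:P2}. The observations remove mass from a wrong state at a rate proportional to $Q$. Once the filter has settled, diffusion must replace that mass, which forces $\Delta\rho_t>0$. A local maximum at a wrong state therefore cannot persist, even at a local minimum of $Q$. The filter is driven by white noise and never settles exactly. The proof shows that one side of the balance survives.
\end{remark}

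\subsection{The Gap and the Gain}

Theorems~\ref{thm:gap} and \ref{thm:sym} are proved in Appendix~\ref{app:gap}. The norm $|\K|$ is the Frobenius norm.

\begin{theorem}\label{thm:gap}
Let Assumptions~\ref{A1}--\ref{A3} hold with $\Gamma=\{I\}$. For every prior, every $t\ge t_*$ and every $u\in(0,1)$, with probability at least $1-Cu^c$,
\begin{equation}\label{eq:main}
\lambda(\pi_t)\ \ge\ \LS(\pi_t)\ \ge\ \frac{u}{\sigma_B\sigma_W}
\qquad\text{and}\qquad
\pi_t(|\K|^2)\ \le\ \frac1u\,\frac{\sigma_B^2}{\sigma_W^2}.
\end{equation}
\end{theorem}

\begin{remark}[Process noise is needed]\label{rem:static}
On $SO(2)$, with angle $\vartheta$, take $V_0=0$, a uniform prior, and the embedding
\[
h(\vartheta)=(\cos\vartheta,\sin\vartheta,\cos2\vartheta,\sin2\vartheta).
\]
Let $\sigma_B=0$, measure $\vartheta$ from the true state, and put $\kappa=t/\sigma_W^2$. Since $|h|$ is constant, Bayes' formula shows that, up to a constant,
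\[
\kappa^{-1}\log\rho_t\to\cos\vartheta+\cos2\vartheta
\]
uniformly in probability as $\kappa\to\infty$. The limit has a local maximum of value $0$ at the antipode, between two minima of value $-9/8$. By (F5), $\lambda(\pi_t)\le e^{-t/\sigma_W^2}$ with probability tending to one. In contrast, for any fixed $\sigma_B>0$ and $D=1$, Theorem~\ref{thm:kalman} gives $\lambda(\pi_t)\sim\sqrt5/(\sigma_B\sigma_W)$ as $\sigma_W\to0$.
\end{remark}

\subsection{Unobservable Symmetries}

\begin{theorem}\label{thm:sym}
Let Assumptions~\ref{A1}--\ref{A3} hold with $\Gamma\ne\{I\}$, and let $u\in(0,1)$.
\begin{enumerate}
\item Suppose $\Gamma$ is connected. For every prior and every $t\ge t_*+\sigma_B^{-2}$, one has $u\le\lambda(\pi_t)\le C$ with probability at least $1-Cu^c$.
\item Suppose $\Gamma$ is disconnected and $\pi_0$ is $\Gamma$-invariant. For every $t\ge t_*$, one has $\lambda(\pi_t)\le Ce^{-c/\eps}$ with probability at least $1-Ce^{-c/\eps}$.
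\item For any $\Gamma$, if $\pi_0$ is $\Gamma$-invariant and $t\ge t_*$, the bound on the gain in \eqref{eq:main} holds with probability at least $1-Cu^c$.
\end{enumerate}
\end{theorem}

\section{Attitude Estimation}\label{sec:att}

\subsection{Problem Formulation}

The model of \cite[Sec.~IV]{ZTM} on $SO(3)$ is
\begin{equation}\label{eq:att}
\ud R_t=R_t[\omega_t]_\times\ud t+R_t\circ[\sigma_B\ud B_t]_\times,\qquad
\ud Z_t^k=R_t^Tr_k\ud t+\sigma_W\ud W_t^k .
\end{equation}
The $r_k$ are known unit vectors, $\omega_t$ is a deterministic locally bounded angular velocity, and $E_n=[e_n]_\times$. An accelerometer and a magnetometer supply two such vectors.

The drift can be removed. Let $\dot\Theta_t=\Theta_t[\omega_t]_\times$ with $\Theta_0=I$. Then $R_t\Theta_t^T$ and $\int_0^t\Theta_s\ud Z^k_s$ satisfy \eqref{eq:att} with $\omega=0$, driven by the Wiener processes $\int\Theta\ud B$ and $\int\Theta\ud W^k$. Right multiplication by $\Theta_t$ is an isometry. The gap is therefore unchanged, and the gain is only multiplied by orthogonal matrices. Hence Assumption~\ref{A3} reduces to $\sigma_B,\sigma_W>0$ and $\sigma_B\sigma_W\le1$.

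\subsection{The Gap for Attitude Estimation}

Assumption~\ref{A2} holds with $\Gamma$ the group of rotations that fix every $r_k$. Theorems~\ref{thm:gap} and \ref{thm:sym} give the following.

\begin{corollary}
Consider \eqref{eq:att} with any angular velocity, any prior and $0<\sigma_B\sigma_W\le1$. With two non-collinear vectors, the conclusion of Theorem~\ref{thm:gap} holds. With a single vector, the conclusion of Theorem~\ref{thm:sym}(1) holds.
\end{corollary}

The exceptional event cannot be dropped. The proof is in Appendix~\ref{app:nodet}.

\begin{proposition}\label{prop:nodet}
Consider \eqref{eq:att} with two non-collinear vectors and $\sigma_B,\sigma_W>0$. Then $\Prob(\lambda(\pi_t)<u)>0$ for every $t>0$ and every $u>0$.
\end{proposition}

In this example, therefore, the constant in \cite[Assumption 2]{ZTM} must be allowed to depend on the observation path.

\section{Concentrated Distributions}\label{sec:conc}

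Let $H(x)$ be the $m\times d$ matrix with entries $E_n\cdot h_j(x)$. Where it has rank $d$, let $\Sigma(x)$ be the positive definite solution of the algebraic Riccati equation
\begin{equation}\label{eq:riccati}
\Sigma H^TH\Sigma=D .
\end{equation}
The Kalman covariance is $\eps\Sigma$ and the Kalman gain is $\tau^{-1}\Sigma H^T$. Write $\|\Sigma\|$ for the largest eigenvalue. Theorem~\ref{thm:kalman} and Corollary~\ref{cor:generic} are proved in Appendix~\ref{app:kalman}.

\begin{theorem}\label{thm:kalman}
Let Assumptions~\ref{A1} and \ref{A2} hold with $\Gamma=\{I\}$. Take any sequence of noise levels, priors, laws of $X_0$ and times $t\ge t_*$ along which $\eps\to0$ and $\theta\to0$. Then:
\begin{enumerate}
\item With probability tending to one, $\rho_t$ has exactly one local maximum on $G$.
\item $\eps\,\lambda(\pi_t)\,\|\Sigma(X_t)\|\to1$ in probability.
\item $\pi_t\big(|\tau\K-\Sigma(X_t)H(X_t)^T|^2\big)\to0$ in probability.
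\item Part 3 also holds for the Galerkin gain of \cite[Sec.~III-C]{ZTM}, computed with exact expectations, for any fixed finite smooth basis whose gradients span every tangent space.
\end{enumerate}
\end{theorem}

Part 2 shows that the order $1/\eps$ in Theorem~\ref{thm:gap} is sharp. Part 3 is the constant gain approximation of \cite[Proposition 2]{ZTM}, now for the actual posterior. Part 4 covers the nine basis functions used there on $SO(3)$, since they span the matrix entries.

\emph{Example:} For \eqref{eq:att} with two non-collinear vectors, $D=I$ and $H^TH=R^TJR$, where $J=2I-r_1r_1^T-r_2r_2^T$. The eigenvalues of $J$ are $2$ and $1\pm r_1^Tr_2$. Thus $\Sigma(R)=R^TJ^{-1/2}R$, and
\[
\sigma_B\sigma_W\,\lambda(\pi_t)\ \longrightarrow\ \sqrt{1-|r_1^Tr_2|}
\]
in probability as $\sigma_B\sigma_W\to0$. The convergence is uniform in $t\ge t_*$, the prior and the angular velocity.

For small observation noise, injectivity is needed only almost everywhere.

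\begin{corollary}\label{cor:generic}
Let Assumption~\ref{A1} hold. Suppose that
\[
\mathcal O:=\{x:\ H(x)\text{ has rank }d\text{ and }h^{-1}(h(x))=\{x\}\}
\]
has full Haar measure. Fix $\sigma_B>0$ and $t_0>0$. Then the conclusions of Theorem~\ref{thm:kalman} hold as $\sigma_W\to0$, uniformly in $t\ge t_0$ and in the prior.
\end{corollary}

The hypothesis on $\mathcal O$ holds for a residual set of smooth $h$ when $m\ge d+1$. Indeed, by transversality, the pairs $x\ne x'$ with $h(x)=h(x')$ then form a manifold of dimension at most $d-1$, and the set where the rank drops has positive codimension.

\appendices

\section{Proof of Proposition~\ref{prop:shape}}\label{app:shape}

Measure time in units of $\tau$. Denote the new time by $s$, and put $T=t/\tau$, $b=\tau V_0$ and $Y_s=Z_{\tau s}/\tau$. Keep the letters $X$, $\rho$ and $W$ for the rescaled objects. The signal has generator $b+\frac\eps2\sum_{\alpha}V_\alpha^2$, and
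\[
\ud Y_s=h(X_s)\ud s+\sqrt\eps\ud W_s .
\]
The adjoint of the generator has the form $\frac\eps2\Delta-(b+\eps b_0)\cdot\nabla-c_0$. Here $b_0$ is a fixed smooth vector field and $\|c_0\|_{C^2}\le C$. We work on the window $[T-L,T]$. Until Step 6, only $\theta\le1$ is used.

\subsection*{Step 1: A reference path}

Let $\varphi_\ell$ be the flow of $b$, and put $w(\ell)=3\ell^2-2\ell^3$. Divide the window into unit intervals. On one of them, $[s_0,s_0+1]$, let $\xi:[0,1]\to G$ be a minimal geodesic from $X_{s_0}$ to $\varphi_{-1}(X_{s_0+1})$. Define
\[
x_{s_0+\ell}=\varphi_\ell\big(\xi(w(\ell))\big),\qquad
\bar W_{s_0+\ell}=W_{s_0}+w(\ell)(W_{s_0+1}-W_{s_0}).
\]
Both paths are $C^1$ on the whole window, and $x_T=X_T$. Put
\[
y_s=h(x_s),\qquad \eta_s=\sqrt\eps\,(W_s-\bar W_s),\qquad
\zeta_s=h(X_s)-y_s+\sqrt\eps\,\dot{\bar W}_s .
\]
Then $\eta_T=0$, and $Y-\eta$ is $C^1$ with derivative $y+\zeta$. The size of the fluctuations is measured by
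\[
n_s:=\sqrt\eps+|\eta_s|+|\zeta_s|+|\dot x_s-b(x_s)|,\qquad \bar n:=\max_{[T-L,T]}n_s .
\]
Define
\[
\Lambda:=\max_{[T-L,T]}\frac{n_s^2}{\eps(1+T-s)}\quad\text{if }\bar n\le1,
\qquad\qquad
\Lambda:=\frac{\bar n^2}{\eps}\quad\text{if }\bar n>1 .
\]
Thus $\Lambda\ge1$ and $\{\eps\Lambda\le1\}=\{\bar n\le1\}$.

On $[s_0,s_0+1]$ one has
\[
n_s\le C\Big(\sqrt\eps+\sup_{\ell\le1}\dist\big(\varphi_{-\ell}(X_{s_0+\ell}),X_{s_0}\big)+\sqrt\eps\sup_{\ell\le1}|W_{s_0+\ell}-W_{s_0}|\Big).
\]
By It\^o's formula, the matrix entries of $\varphi_{-\ell}(X_{s_0+\ell})$ have drift and quadratic variation $O(\eps)$. The exponential martingale inequality gives $\Prob(\sup n_s^2>\eps a)\le Ce^{-ca}$ on each unit interval. Hence, for $a\ge1$,
\[
\Prob(\Lambda>a)\le C\sum_{j\ge0}e^{-ca(1+j)}+CL\,e^{-c\max(a,1/\eps)} .
\]
Since $L\le Ce^{c/(2\eps)}$, this proves \eqref{eq:tail}. The rest of the argument is pathwise, so it does not matter that the reference path is not adapted.

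\subsection*{Step 2: The logarithmic transformation}

Put $Q_s=\frac12|h-y_s|^2$, so that $Q_T=Q$, and drop the subscript. Put $a=h\cdot\eta_s$. Let $\tilde\rho_s$ be the unnormalized density, which solves
\[
\ud\tilde\rho=\Big(\tfrac\eps2\Delta-(b+\eps b_0)\cdot\nabla-c_0-\tfrac{|h|^2}{2\eps}\Big)\tilde\rho\ud s+\tfrac1\eps\,\tilde\rho\,h\circ\ud Y .
\]
By (F3), the function $U=-\eps\log\tilde\rho+a$ and its spatial derivatives are $C^1$ in $s$. After a function of $s$ alone is added to $U$, the chain rule gives
\begin{equation}\label{eq:HJ}
\partial_sU+\beta\cdot\nabla U+\tfrac12|\nabla U|^2-\tfrac\eps2\Delta U=f,
\end{equation}
where $\beta=b+\eps b_0-\nabla a$, $f=Q+q$, and
\[
q=(b\cdot\nabla h-\dot y)\cdot\eta-(h-y)\cdot\zeta-\tfrac12|\nabla a|^2+\eps\big(c_0+b_0\cdot\nabla a-\tfrac12\Delta a\big).
\]
Since $\eta_T=0$, the density $\rho_T$ is proportional to $e^{-U(T,\cdot)/\eps}$.

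The function $b\cdot\nabla h$ is $\Gamma$-invariant and $C\theta$-Lipschitz. By \eqref{eq:bilip}, $|b\cdot\nabla h-\dot y|\le C(\theta\sqrt Q+n)$, where $n=n_s$. Using $\eps\le n^2$ and $\eps\le n$, one obtains
\begin{equation}\label{eq:coef}
\begin{gathered}
|q|\le C(n\sqrt Q+n^2),\qquad \|q\|_{C^2}\le C(n+n^2),\qquad \|\beta-b\|_{C^2}\le Cn,\\
|(\partial_s+\beta\cdot\nabla)Q|\le C(\theta Q+n\sqrt Q).
\end{gathered}
\end{equation}
All $C^k$ norms are spatial.

Write $p=\frac12|\nabla U|^2$ and $S=\nabla^2U$, and introduce the linearized operator
\[
\clD:=\partial_s+(\beta+\nabla U)\cdot\nabla-\tfrac\eps2\Delta .
\]
Equation \eqref{eq:HJ} and Bochner's formula give
\begin{align}
\clD U&=f+p,\label{eq:DU}\\
\clD p&=\nabla U\cdot\nabla f-(\nabla_{\nabla U}\beta)\cdot\nabla U-\tfrac\eps2\big(|S|^2+\Ric(\nabla U,\nabla U)\big),\label{eq:Dp}\\
\clD\Delta U&=\Delta f-|S|^2-\Ric(\nabla U,\nabla U)-2\langle\nabla\beta,S\rangle-(\Delta\beta+\Ric\beta)\cdot\nabla U .\label{eq:DL}
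\end{align}
Let $\Umin(s):=\min_xU(s,x)$.

\subsection*{Step 3: Regularization in unit time}

\begin{lemma}\label{lem:reg}
Let $U$ solve \eqref{eq:HJ} on $(0,1]\times G$, with $\eps\le1$, and let $A\ge1$.
\begin{enumerate}
\item If $|\beta|\le A$ and $|f|\le A^2$, then $U(1,\cdot)-\Umin(1)\le CA^2$.
\item If $\|\beta\|_{C^2},\|f\|_{C^2}\le A$, then $\nabla^2U(1,\cdot)\le C_A\,g$, where $C_A$ depends only on $A$ and $g$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The function $\psi=e^{-U/\eps}$ solves $\partial_s\psi=\frac\eps2\Delta\psi-\beta\cdot\nabla\psi-f\psi/\eps$. In units of length $\eps/A$ and time $\eps/A^2$, this equation is uniformly parabolic with bounded coefficients. A bounded number of applications of (F4) gives $\psi(s,x)\le C\psi(s+\delta,x')$ whenever
\[
s\ge\tfrac14,\qquad \frac{\eps}{8A^2}\le\delta\le\frac{\eps}{A^2},\qquad \dist(x,x')\le\operatorname{diam}(G)\frac\eps A .
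\]
Chaining $\lceil A^2/\eps\rceil$ such steps along a geodesic yields
\begin{equation}\label{eq:harnack}
U(s,\cdot)\le\Umin(\tfrac14)+CA^2,\qquad s\in[\tfrac12,1].
\end{equation}
The minimum principle gives $\Umin(1)\ge\Umin(\frac14)-A^2$, and part 1 follows.

2) Constants may now depend on $A$. By \eqref{eq:Dp},
\begin{equation}\label{eq:Dp2}
\clD p\le C'(1+p)-\tfrac\eps2|S|^2 .
\end{equation}
With \eqref{eq:DU}, this gives $\clD\big((s-\frac14)p-(C'+1)U\big)\le C$ on $[\frac14,1]$. The maximum principle and \eqref{eq:harnack} then give $p\le C$ on $[\frac12,1]$.

Differentiate \eqref{eq:HJ} twice and commute covariant derivatives. On $[\frac12,1]$, for a unit vector $v$,
\[
(\clD S)(v,v)=-|Sv|^2-2S(\nabla_v\beta,v)+O(1+\eps|S|)\le-\tfrac12|Sv|^2+C+C\eps|S| .
\]
Put $\ell=s-\frac12$, and maximize $\ell\,S(v,v)+p$ over $s\in[\frac12,1]$, $x\in G$ and unit vectors $v$. If the maximum is attained at $\ell=0$, it is at most $C$. Otherwise, extend $v$ by parallel transport along geodesics from the maximum point, and put $\mu=S(v,v)$. At that point, by \eqref{eq:Dp2},
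\[
0\le\clD(\ell\mu+p)\le\mu-\tfrac\ell2\mu^2+C+C\eps|S|-\tfrac\eps2|S|^2\le\mu-\tfrac\ell2\mu^2+C .
\]
Multiplying by $\ell$ shows that $\ell\mu\le C$. The maximum is again at most $C$, and evaluation at $s=1$ proves part 2.
\end{IEEEproof}

If $\bar n>1$, apply part 1 on $(T-1,T]$ with $A=C\bar n$. This proves \eqref{eq:P0} in that case.

From now on, assume $\bar n\le1$. Part 2 gives a constant $\kappa$ such that
\begin{equation}\label{eq:semi}
S\le\kappa g,\qquad |\nabla U|^2\le2\kappa(U-\Umin)\le C\qquad\text{on }[T-L+1,T].
\end{equation}
The second inequality follows from the first by a geodesic step $-\nabla U/\kappa$.

\subsection*{Step 4: Variation along $\Gamma$}

We claim that, for $s\in[T-L+1,T]$,
\begin{equation}\label{eq:fiber}
|U(s,\gamma x)-U(s,x)|\le C\eps\qquad(\gamma\in\Gamma,\ x\in G).
\end{equation}
If $\pi_0$ is invariant, so is $U$, and the left side vanishes.

In the other case, $\Gamma$ is connected and $\eps s\ge1$. Write the equation in (F3) as $\partial_s\psi=\mathcal M_s\psi$. The operator $\mathcal M_s$ commutes with left translations by $\Gamma$. Let $\Delta_\Gamma$ be a bi-invariant Laplacian of $\Gamma$, acting on functions on $G$ through these translations. For a small $c>0$, the operator $\mathcal M_s-c\eps\Delta_\Gamma$ is still elliptic. Let $\psi'>0$ be the solution for this operator with the same initial measure. By commutation and uniqueness,
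\[
\psi_s(x)=e^{c\eps s\Delta_\Gamma}\psi'_s(x)=\int_\Gamma k_{c\eps s}(\gamma)\,\psi'_s(\gamma x)\ud\gamma,
\]
where $k$ is the heat kernel of $\Gamma$. For $\eps s\ge1$, this kernel lies between two positive constants. Thus $\psi_s$ is within a constant factor of an invariant function. Since $h$ is invariant, \eqref{eq:fiber} follows.

\subsection*{Step 5: The minimum follows the reference path}

The function $\Umin$ is locally Lipschitz. At almost every $s$, its derivative is $\partial_sU(s,z_s)$, where $z_s$ is any minimizer. At $z_s$ one has $\nabla U=0$ and $\Delta U\ge0$. By \eqref{eq:HJ} and \eqref{eq:coef},
\begin{equation}\label{eq:minup}
\Umin'(s)\ge\tfrac12Q(z_s)-Cn_s^2 .
\end{equation}
On the reference path, $Q=0$. By \eqref{eq:coef} and \eqref{eq:semi},
\begin{equation}\label{eq:refup}
\frac{\ud}{\ud s}U(s,x_s)=(\dot x_s-\beta)\cdot\nabla U-\tfrac12|\nabla U|^2+\tfrac\eps2\Delta U+q\le Cn_s^2 .
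\end{equation}

Put $\delta(s)=U(s,x_s)-\Umin(s)$. Expand $U$ about $z_s$ and use \eqref{eq:semi}, \eqref{eq:fiber} and \eqref{eq:bilip}. This gives $\delta\le C(Q(z_s)+\eps)$. Therefore
\[
\delta'\le-c_1\delta+Cn_s^2\le-c_1\delta+C\eps\Lambda(1+T-s),\qquad \delta(T-L+1)\le C,
\]
for a constant $c_1>0$. Require $C_0\ge2/c_1$, so that $e^{-c_1L/2}\le\eps$. Gronwall's inequality gives $\delta(s)\le C\eps\Lambda(1+T-s)$ for $s\ge T-L/2$.

By \eqref{eq:fiber} and \eqref{eq:semi}, the same bound holds for $U-\Umin$ and $|\nabla U|^2$ on all of $\Gamma x_s$. Expanding $U$ about the nearest point of $\Gamma x_s$ now gives
\begin{equation}\label{eq:quad}
U-\Umin+|\nabla U|^2\le C_1\big(Q+\eps\Lambda(1+T-s)\big),\qquad s\in[T-L/2,T].
\end{equation}
The constant $C_1\ge1$ does not depend on $\theta_0$ or $C_0$. At $s=T$, this proves \eqref{eq:P0} and \eqref{eq:P1}.

For $0\le M\le L/2$, we also record that
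\begin{equation}\label{eq:mindrift}
|\Umin(T)-\Umin(T-M)|\le C_M\,\eps\Lambda,
\end{equation}
where $C_M$ may depend on $M$. The lower bound on the difference comes from \eqref{eq:minup}. The upper bound comes from \eqref{eq:refup} and the estimate for $\delta(T-M)$.

\subsection*{Step 6: Subharmonicity}

Define
\[
\clE:=p-\tfrac\eps2\Delta U-Q .
\]
At $s=T$ one has $\eps^2\Delta\rho/\rho=2(\clE+Q)$. It therefore suffices to prove that $\clE\ge-\frac12Q-C\eps\Lambda$ at $s=T$.

Combine \eqref{eq:Dp} and \eqref{eq:DL}. The terms $|S|^2$, $\Ric(\nabla U,\nabla U)$, $\nabla U\cdot\nabla Q$ and $\Delta Q$ cancel, leaving
\begin{equation}\label{eq:DE}
\begin{aligned}
\clD\clE={}&-(\partial_s+\beta\cdot\nabla)Q-(\nabla_{\nabla U}\beta)\cdot\nabla U+\eps\langle\nabla\beta,S\rangle\\
&+\tfrac\eps2(\Delta\beta+\Ric\beta)\cdot\nabla U+\nabla U\cdot\nabla q-\tfrac\eps2\Delta q .
\end{aligned}
\end{equation}
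No time derivative of $\eta$ or $\zeta$ appears. This is what allows the argument to tolerate white noise.

Set $M=8C_1$ and fix $C_0=\max(2/c_1,2M)$. Work on $[T-M,T]$, and put $\nu^2=(1+M)\eps\Lambda$, so that $\sqrt\eps\le n\le\min(1,\nu)$.

The tensor $\kappa g-S$ is nonnegative, so its norm is at most its trace. Hence $|S|\le C-\Delta U$. At a point where $\clE\le0$, one has $-\eps\Delta U\le2Q$, and so $\eps|S|\le C\eps+2Q$. Insert this in \eqref{eq:DE}, together with \eqref{eq:coef}, \eqref{eq:semi}, \eqref{eq:quad} and $Q\le C\sqrt Q$. The result is
\begin{equation}\label{eq:DE2}
\clD\clE\ge-C_2\big(\theta Q+\nu\sqrt Q+\nu^2\big)\qquad\text{wherever }\clE\le0,
\end{equation}
with $C_2\ge1$ independent of $\theta_0$. Fix $\theta_0=1/(2MC_2)$.

Let $\ell=s-(T-M)\in[0,M]$. Wherever $\clE\le0$, three inequalities hold:
\[
\ell\,\clD\clE\ge-Q-C\eps\Lambda,\qquad
\clE\ge-Q-C\eps,\qquad
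\clD U\ge\tfrac12Q-C\eps\Lambda .
\]
The first is \eqref{eq:DE2} with Young's inequality. The second follows from $\Delta U\le\kappa d$. The third follows from \eqref{eq:DU} and \eqref{eq:coef}. Consequently, for a large constant $C_3$, the function
\[
\Psi:=\ell\,\clE+4U+C_3\,\eps\Lambda\,\ell
\]
satisfies $\clD\Psi>0$ wherever $\clE\le0$.

Consider a point where $\Psi$ attains its minimum on $[T-M,T]\times G$. If $\ell>0$ there, then $\clD\Psi\le0$, so $\clE>0$. Thus $\ell\clE\ge0$ at this point in every case, and
\[
\min\Psi\ge4\Umin(s)+C_3\eps\Lambda\ell\ge4\Umin(T-M).
\]
The last inequality uses \eqref{eq:minup}, with $C_3$ enlarged if necessary. Evaluate $\Psi$ at $s=T$, and apply \eqref{eq:mindrift} and \eqref{eq:quad}:
\[
M\clE\ge-4(U-\Umin(T))-C\eps\Lambda\ge-4C_1Q-C\eps\Lambda .
\]
Since $M=8C_1$, this proves \eqref{eq:P2}. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:gap} and \ref{thm:sym}}\label{app:gap}

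Write $\pi$ and $\rho$ for $\pi_t$ and $\rho_t$. By \eqref{eq:tail}, a quantity bounded by $Ce^{C\Lambda}$ exceeds $1/u$ with probability at most $C'u^{c}$. The lower bounds on the gaps and the upper bounds on the gain will be proved in this form.

Suppose first that $\eps\Lambda>1$. Then $\log\rho$ has oscillation at most $C\Lambda$, by \eqref{eq:P0}. Fact (F1) gives $1/\LS\le Ce^{C\Lambda}$. Taking $\psi=\phi_j$ in \eqref{eq:poisson}, and using $\sigma_W^2=\eps\tau$, gives
\begin{equation}\label{eq:energy}
\tau^2\pi(|\K|^2)\le\frac{\sum_j\Var_\pi(h_j)}{\eps^2\lambda}\le\frac{2\pi(Q)}{\eps^2\lambda}.
\end{equation}
Since $1/\eps<\Lambda$, powers of $1/\eps$ are absorbed in $e^{C\Lambda}$, and the required bounds follow. Assume from now on that $\eps\Lambda\le1$.

\subsection*{A weighted inequality}

Write the Haar measure as $e^{w}\ud{\rm vol}_g$. Expand $\pi(|\nabla\phi+\kappa\phi\nabla\log\rho|^2)\ge0$ and integrate by parts:
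\[
\pi(|\nabla\phi|^2)\ge\kappa\,\pi\Big(\phi^2\Big[\frac{\Delta\rho}\rho+\nabla w\cdot\nabla\log\rho-\kappa|\nabla\log\rho|^2\Big]\Big).
\]
By \eqref{eq:P1}, $\eps^2|\nabla w\cdot\nabla\log\rho|\le C\eps$. For a small constant $\kappa>0$, \eqref{eq:P1} and \eqref{eq:P2} therefore give
\begin{equation}\label{eq:hardy}
\pi(Q\phi^2)\le C_4\big(\eps^2\pi(|\nabla\phi|^2)+\eps\Lambda\,\pi(\phi^2)\big).
\end{equation}
In particular, $\pi(Q)\le C_4\eps\Lambda$.

\subsection*{The spectral gap}

By \eqref{eq:bilip}, there is a radius $\varrho=C\sqrt{\eps\Lambda}$ such that $Q\ge2C_4\eps\Lambda$ outside the tube
\[
\Omega=\{x:\dist(x,\Gamma X_t)<\varrho\}.
\]
If $\varrho$ exceeds a fixed small radius $\varrho_0$, take $\Omega=G$ instead. In both cases, \eqref{eq:hardy} implies
\begin{equation}\label{eq:local}
\pi(\phi^2)\le2\pi(\phi^21_\Omega)+\eps\,\pi(|\nabla\phi|^2).
\end{equation}
Also, $Q\le C\eps\Lambda$ on $\Omega$, so $\log\rho$ has oscillation at most $C\Lambda$ there.

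For $\varrho\le\varrho_0$, the tube is uniformly bi-Lipschitz to the product of $\Gamma$ and a Euclidean ball of radius $\varrho$. The Poincar\'e constant of the Haar measure on $\Omega$ is thus at most $C\varrho^2$ if $\Gamma=\{I\}$, and at most $C$ if $\Gamma$ is connected. For $\Gamma$-invariant functions it is at most $C\varrho^2$ for any $\Gamma$, because they descend to a ball in the quotient. The same bounds are immediate when $\Omega=G$.

Subtract from $\phi$ its Haar average on $\Omega$, and apply these bounds in \eqref{eq:local}. This gives
\begin{align}
\Var_\pi(\phi)&\le C\eps\,e^{C\Lambda}\pi(|\nabla\phi|^2)&&\text{for $\Gamma$-invariant }\phi,\label{eq:PIinv}\\
\Var_\pi(\phi)&\le Ce^{C\Lambda}\pi(|\nabla\phi|^2)&&\text{for all $\phi$, if $\Gamma$ is connected.}\label{eq:PIconn}
\end{align}

\subsection*{The gain}

If $\pi_0$ is invariant, then so are $\pi$ and, by uniqueness, each $\phi_j$. In \eqref{eq:energy}, $1/\lambda$ may then be replaced by the constant in \eqref{eq:PIinv}. Together with $\pi(Q)\le C\eps\Lambda$, this gives $\tau^2\pi(|\K|^2)\le Ce^{C\Lambda}$. This proves Theorem~\ref{thm:sym}(3) and the gain bound in Theorem~\ref{thm:gap}.

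\subsection*{The log-Sobolev constant}

Let $\Gamma=\{I\}$. By \eqref{eq:local} with $\phi=1$, $\pi(\Omega)\ge\frac12$. Hence $\max\rho\ge c(\eps\Lambda)^{-d/2}$. For $\pi(\phi^2)=1$, apply (F2) to $v=\phi\sqrt\rho$, and then use \eqref{eq:P0}, \eqref{eq:P1} and \eqref{eq:hardy}:
\begin{align*}
\Ent_\pi(\phi^2)&\le2\eps\,\pi(|\nabla\phi|^2)+\pi\Big(\phi^2\Big[\frac\eps2|\nabla\log\rho|^2+\log\frac{\max\rho}{\rho}\Big]\Big)+\log\frac{(C/\eps)^{d/2}}{\max\rho}\\
&\le C\eps\,\pi(|\nabla\phi|^2)+C\Lambda .
\end{align*}
By (F1) and \eqref{eq:PIinv}, $1/\LS\le C\eps\,e^{C\Lambda}$. This completes the proof of Theorem~\ref{thm:gap}.

\subsection*{Connected $\Gamma$}

The lower bound in Theorem~\ref{thm:sym}(1) is \eqref{eq:PIconn}. By \eqref{eq:fiber}, $\pi$ is within a constant factor of a $\Gamma$-invariant law. Under the uniform law on any orbit, the variances of the matrix entries sum to at least $c$. Thus some entry has variance at least $c$ under $\pi$. Its gradient is bounded, so $\lambda\le C$. The argument in Step 4 does not use $\eps\Lambda\le1$, so this upper bound holds on every path.

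\subsection*{Disconnected $\Gamma$}

We may assume that $\eps$ is small. Apply \eqref{eq:hardy} to $\phi=e^{\kappa Q/\eps}$. Since $|\nabla Q|^2\le CQ$, a small constant $\kappa$ gives $\pi(Q\phi^2)\le2C_4\eps\Lambda\,\pi(\phi^2)$. At least half of $\pi(\phi^2)$ then comes from $\{Q\le4C_4\eps\Lambda\}$, so
\[
\pi(e^{2\kappa Q/\eps})\le2e^{C\Lambda}.
\]
Outside an event of probability $Ce^{-c/\eps}$, the product $\eps\Lambda$ is below any prescribed constant. The mass outside the $\varrho_0$-tube around $\Gamma X_t$ is then at most $Ce^{-c/\eps}$. This tube has at least two components, which have equal mass by invariance. Insert in \eqref{eq:gap} a function with bounded gradient that equals $1$ on one component and $0$ on the others. This proves Theorem~\ref{thm:sym}(2). \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:nodet}}\label{app:nodet}

Take $\omega=0$, as in Sec.~\ref{sec:att}. Since $|h|$ is constant, the filter for a $C^1$ observation path $z$ is
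\[
\pi_t^z(\phi)\propto{\sf E}\Big[\phi(R_t)\exp\Big(\sigma_W^{-2}\int_0^th(R_s)\cdot\dot z_s\ud s\Big)\Big],\qquad R_0\sim\pi_0 .
\]
The law of $Z$ has full support among continuous paths starting at zero. By \eqref{eq:gap}, $\lambda$ is upper semicontinuous for weak convergence. In view of (F3), it suffices to find measures with arbitrarily small gap in the weak closure of $\{\pi_t^z\}$.

Let $P$ be the orthogonal projection onto the plane of $r_1$ and $r_2$. The function $\Tr(PR)$ is a linear combination of the components of $h$, and its only maximizer is $I$. Let $\dot z$ approach two impulses, at times $t-\delta$ and $t$. Choose them to produce the factors $e^{a\Tr(PR_{t-\delta})}$ and $e^{-\kappa\Tr(PR_t)}$, where $\kappa=1/(\sigma_B^2\delta)$. Then let $a\to\infty$. Since $R_{t-\delta}$ has a positive density, the closure contains the measure with density
\[
\rho^{(\kappa)}(R)\propto k_{1/\kappa}(I,R)\,e^{-\kappa\Tr(PR)},
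\]
where $k$ is the heat kernel of $\frac12\Delta$.

Let $R$ have rotation angle $\vartheta\in[0,\pi]$, and let $\upsilon$ be the component of its unit axis normal to the plane. Then $\Tr(PR)=2-(1-\cos\vartheta)(1+\upsilon^2)$. Varadhan's formula \cite{Var} states that $\kappa^{-1}\log k_{1/\kappa}(I,R)\to-\vartheta^2/2$ uniformly. Hence, up to constants,
\[
\kappa^{-1}\log\rho^{(\kappa)}\to-\tfrac12\vartheta^2+(1-\cos\vartheta)(1+\upsilon^2).
\]
The limit has exactly two global maximizers. They are given by $\upsilon=\pm1$ and the root of $\vartheta=2\sin\vartheta$ in $(0,\pi)$. By (F5), the gap tends to zero as $\delta\to0$. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:kalman} and Corollary~\ref{cor:generic}}\label{app:kalman}

The variables $\Lambda$ are tight. It therefore suffices to prove the assertions along any deterministic sequence of paths with $\Lambda$ bounded. Subsequences may be taken freely. We may assume that $\eps\Lambda\le1$ and $x_T\to x_*$. Constants may now depend on the bound for $\Lambda$.

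\subsection*{Step 1: The limiting equation}

Choose a chart at $x_*$ in which $g(x_*)$ is the identity. Let $A=(\mathrm{d}h^T\mathrm{d}h)^{1/2}$ at $x_*$ in this chart. It is positive definite. On bounded intervals of $s\le0$, $x_{T+s}\to x_*$ uniformly, because $|\dot x|\le C\theta+n\to0$. Define
\[
\psi_\eps(s,z)=\exp\Big(-\frac{U(T+s,\,x_{T+s}+\sqrt\eps z)-\Umin(T)}{\eps}\Big).
\]
By \eqref{eq:quad} and \eqref{eq:mindrift}, these functions are locally bounded above and below on $(-\infty,0]\times\R^d$. They solve
\[
\partial_s\psi_\eps=\tfrac12g^{jk}\partial_{jk}\psi_\eps-\Big(\frac{\beta-\dot x}{\sqrt\eps}+O(\sqrt\eps)\Big)\cdot\nabla_z\psi_\eps-\frac{Q+q}{\eps}\,\psi_\eps .
\]

Locally uniformly, $Q/\eps\to\frac12|Az|^2$. By \eqref{eq:coef}, $(\beta-\dot x)/\sqrt\eps$ is a function of $s$ alone plus $o(1)$, and $q/\eps$ is affine in $z$ plus $o(1)$. The time-dependent coefficients in these expansions are $O(1+|s|)$. All $z$-derivatives of the coefficients are locally bounded. Interior estimates then bound all $z$-derivatives of $\psi_\eps$ up to $s=0$, and the equation makes them Lipschitz in $s$.

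Along a subsequence, $\psi_\eps$ and its $z$-derivatives converge locally uniformly, and the time-dependent coefficients converge weak-$*$. The limit $\psi>0$ satisfies
\[
\partial_s\psi=\tfrac12\Delta\psi-p_1(s)\cdot\nabla\psi-\big(\tfrac12|Az|^2+p_2(s)\cdot z+p_3(s)\big)\psi,\qquad |p_i(s)|\le C(1+|s|).
\]
It is bounded on bounded time intervals, and \eqref{eq:quad} gives
\begin{equation}\label{eq:limbd}
\psi(s,z)\ge e^{-C(1+|s|+|z|^2)}\sup\psi(s,\cdot).
\end{equation}

\subsection*{Step 2: The limit is Gaussian}

Consider the linear system
\[
\dot\mu=p_1-\xi,\qquad \dot\xi=-A^2\mu-p_2 .
\]
Its eigenvalues are those of $\pm A$. Integrating the stable part from $-\infty$ and the unstable part from $0$ gives a solution of polynomial growth on $(-\infty,0]$. For a suitable scalar function $c(s)$, the substitution $\psi(s,z)=e^{\xi\cdot z+c}\chi(s,z-\mu)$ gives
\[
\partial_s\chi=\tfrac12\Delta\chi-\tfrac12|Az|^2\chi .
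\]
The function $\chi$ grows at most exponentially in $z$, so Mehler's formula applies. For $M\ge1$, put $A_M=A\coth(MA)$ and $B_M=A\sinh(MA)^{-1}$. Then
\[
\chi(0,z)\propto e^{-\frac12z\cdot A_Mz}\int e^{z\cdot B_Mz'-\frac12z'\cdot A_Mz'}\chi(-M,z')\ud z' .
\]
It follows that
\[
\nabla^2\log\chi(0,z)=-A_M+B_M\,{\rm Cov}_{M,z}\,B_M,
\]
where ${\rm Cov}_{M,z}$ is the covariance of the probability density proportional to the integrand.

By \eqref{eq:limbd}, there is a polynomial $P(M)$ such that a multiple of $\chi(-M,z')$ is at most $e^{P(M)(1+|z'|)}$ everywhere and at least $e^{-P(M)}$ on the unit ball. Since $A_M\ge A>0$, the covariance grows at most polynomially in $M$ for each fixed $z$. On the other hand, $B_M$ decays exponentially. Letting $M\to\infty$ gives
\[
\nabla^2\log\psi(0,\cdot)=-A .
\]

Thus $\psi(0,\cdot)$ is a multiple of a Gaussian density with covariance $A^{-1}$. This matrix solves \eqref{eq:riccati} in the chart, where $D=I$. Change $z$ linearly to the coordinates of the basis $E_n$ at $x_*$. The limit becomes a Gaussian law $\mathcal N$ with covariance $\Sigma=\Sigma(x_*)$ and some mean $\bar z$. The bound $\pi_t(Q)\le C\eps$ gives tightness. Hence the normalized, rescaled densities converge to that of $\mathcal N$ in $C^2_{\rm loc}$.

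\subsection*{Step 3: Uniqueness of the mode}

At a local maximum, $\Delta\rho_t\le0$. By \eqref{eq:P2} and \eqref{eq:bilip}, every local maximum lies in a fixed ball in the variable $z$. On that ball, $\log\rho_t$ is eventually strictly concave. This proves part 1.

\subsection*{Step 4: The gap}

Let $\phi_\eps$ be any sequence for which $\pi_t(\phi_\eps^2)+\eps\pi_t(|\grad(\phi_\eps)|^2)$ is bounded. By \eqref{eq:hardy},
\begin{equation}\label{eq:tight}
\pi_t\big(\phi_\eps^2\,1_{\{Q>a\eps\}}\big)\le C/a .
\end{equation}
By Rellich's theorem, a subsequence converges in the variable $z$ to some $\phi\in H^1(\mathcal N)$, strongly in $L^2_{\rm loc}$ and weakly in $H^1_{\rm loc}$. By \eqref{eq:tight}, the means and second moments converge. The scaled energy is lower semicontinuous.

The gap of $\mathcal N$ is $1/\|\Sigma\|$. Test functions with compact support in $z$ give $\limsup\eps\lambda(\pi_t)\le1/\|\Sigma\|$. The preceding paragraph, applied to normalized first eigenfunctions, gives $\liminf\eps\lambda(\pi_t)\ge1/\|\Sigma\|$. This proves part 2.

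\subsection*{Step 5: The gain}

Fix $j$, and let $H_j$ be the $j$-th row of $H(x_*)$. Put $\phi_\eps=\tau\phi_j/\sqrt\eps$ and $h_\eps=(h_j-\pi_t(h_j))/\sqrt\eps$. Then \eqref{eq:poisson} reads
\[
\eps\,\pi_t\big(\langle\grad(\phi_\eps),\grad(\psi)\rangle\big)=\pi_t(h_\eps\psi),
\]
and $\tau\K_j$ holds the coordinates of $\sqrt\eps\grad(\phi_\eps)$.

The functions $h_\eps$ are bounded in $L^2(\pi_t)$ and converge locally uniformly to $H_j(z-\bar z)$. By part 2, Step 4 applies to $\phi_\eps$. Its limit solves the corresponding Poisson equation for $\mathcal N$. The unique mean-zero solution is $k\cdot(z-\bar z)$, where $k=\Sigma H_j^T$.

Weak local convergence, tightness and the Cauchy--Schwarz inequality give $\pi_t(\tau\K_j)\to k$. By \eqref{eq:tight},
\[
\pi_t(|\tau\K_j|^2)=\pi_t(h_\eps\phi_\eps)\to H_j\Sigma k=|k|^2 .
\]
Expanding the square gives $\pi_t(|\tau\K_j-k|^2)\to0$. This proves part 3.

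The Galerkin gain is the orthogonal projection of $\K_j$, in $L^2(\pi_t)$, onto the span of the gradients of the basis. This span contains a fixed smooth field whose coordinates at $x_*$ equal $k$. That field converges to $k$ in $L^2(\pi_t)$. By part 3, the distance from $\tau\K_j$ to the span tends to zero, which proves part 4. \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:generic}}

The set $\mathcal O$ is open, because $G$ is compact and an immersion is locally injective. For $x'$ in a compact subset of $\mathcal O$, \eqref{eq:bilip} holds with $\Gamma=\{I\}$, uniformly in $x\in G$. When $\Gamma=\{I\}$, the proofs above use Assumption~\ref{A2} only through \eqref{eq:bilip} with $x'$ on the reference path.

For $t\ge t_0$, the law of $X_t$ has a uniformly bounded density. Given $\delta>0$, choose a compact $\mathcal K\subset\mathcal O$ such that $\Prob(X_t\notin\mathcal K)\le\delta$ for all such $t$. Let $\mathcal K'\subset\mathcal O$ be a compact neighborhood of $\mathcal K$, and take the constants, including $C_0$ and $\theta_0$, for $\mathcal K'$.

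Since $\sigma_B$ is fixed, $\theta=O(\eps)$ and $t_*\to0$. Over the window, the reference path moves by at most
\[
CL\big(\theta+\sqrt{\eps\Lambda(1+L)}\big),
\]
which tends to zero in probability. It therefore stays in $\mathcal K'$ with probability at least $1-\delta-o(1)$. On that event the preceding pathwise argument applies. Letting $\delta\to0$ completes the proof. \hfill$\blacksquare$

\end{document}
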